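# A Sharp Quantitative Connectedness Theorem for Union-Free Generic Sets of Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth of a partial order is a weighted sum over ufg sets. Its computation rests on the connectedness theorem of Blocher, Schollmeyer, Nalenz and Jansen: a ufg set of size $k\ge 3$ can be reduced to a pair, one partial order at a time, without leaving the family of ufg sets. This guarantees $k-1$ sets on such reductions. We prove that there are always at least
$$\tfrac13\cdot 4^{\,k/(\lceil\log_2k\rceil+4)}$$
of them, and that the base $4$ is optimal. More generally, for partial orders on $m$ items the minimum number is $4^{(1+o(1))k/\lambda}$ as $\lambda=\log_2\min\{k,m^2/k\}$ tends to infinity, and it is $2^{\Theta(k/\lambda)}$ for all admissible $k$ and $m$. The same formulas hold for the minimum number of all ufg subsets. The asymptotically extremal examples already occur when algorithms are compared by two performance measures.

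**Keywords:** partial orders, data depth, closure operator, connectedness, extremal combinatorics, benchmarking

## 1. Introduction and Related Literature

This section explains the role of the connectedness property and relates our result to earlier work.

### 1.1. Motivation

When algorithms are compared by several performance measures at once, each data set yields a partial order (*poset*) of the algorithms. To describe a sample of such posets, Blocher et al. (2023a, 2023b) adapted the simplicial depth of Liu (1990). They replaced the convex hull by the closure operator of Blocher et al. (2022), and simplices by *union-free generic (ufg) sets*. Blocher and Schollmeyer (2024) later extended the construction to other data types. In formal concept analysis, ufg sets correspond to proper premises, see Ganter and Wille (2012). In abstract convexity, they are the Carathéodory independent sets with at least two elements, see, e.g., Kumar and Sankarnarayanan (2026) for this notion.

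Every face of a simplex is a simplex, but a subset of a ufg set need not be ufg. The substitute is the *connectedness theorem* of Blocher et al. (2023b, Theorem 3, Part 3), whose proof corrects an earlier one in Schollmeyer and Blocher (2023). It states that every ufg set of size $k\ge3$ has a ufg subset of size $k-1$. Hence it has a descending chain of ufg subsets that ends in a pair, and all ufg sets can be found by growing pairs.

One chain contains only $k-1$ of the $2^k$ subsets. We determine, with the exact leading constant in the exponent, how many subsets must lie on such chains. We are not aware of an earlier estimate of this minimum.

### 1.2. Quantifying Connectedness

Let $m$ be the number of items and let $\lambda=\log_2\min\{k,m^2/k\}$. Our result has two parts.

(I) For every ufg set of size $k$, the descending chains pass through at least $4^{(1-o(1))k/\lambda}$ different subsets as $\lambda\to\infty$. Theorem 8 gives explicit bounds for all $k$ and $m$.

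(II) There are ufg sets of size $k$ with only $4^{(1+o(1))k/\lambda}$ ufg subsets altogether, see Theorem 10.

For (I), we use the idea of Blocher et al. (2023b) to remove covering pairs, one at a time, from a poset that certifies the ufg property. We add a second operation, which deletes a prescribed member of the set. A random process on several length scales then combines the two operations, and its outcomes are counted by a standard decision-tree estimate.

For (II), we build posets from intervals whose lengths are spread geometrically. This choice of lengths is inspired by the $n\log n$ constructions for forbidden 0–1 matrices, see Füredi and Hajnal (1992) and Tardos (2005).

### 1.3. Outline of the Paper

Section 2 gives the practical message, and Section 3 fixes the notation. Section 4 defines the quantities to be counted. Section 5 contains the lower bound and the matching construction. Section 6 draws consequences for computation and classifier comparison, and Section 7 lists open questions.

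## 2. Summary for Practitioners

The exact implementation of the ufg depth lists all ufg sets of a sample. Our results say two things about this list.

(I) **One large ufg set makes the list long.** If the sample contains a ufg set of size $k$, the list has at least $4^{(1-o(1))k/\log_2k}$ entries. No pruning rule can shorten it, since every entry is a nonzero summand in the normalizing constant of the depth.

(II) **The list can still be subexponential.** With two performance measures, there are samples of size $k$ that are themselves ufg, while only $4^{(1+o(1))k/\log_2k}$ of their subsets are ufg. Bounds on the size of ufg sets are of no help there, but a search based on connectedness examines only $2^{o(k)}$ candidates.

## 3. Preliminaries

All logarithms have base $2$. Let $M$ be a set of $m\ge3$ items. Let $\mathcal P$ be the set of posets on $M$, viewed as reflexive, antisymmetric and transitive subsets of $M\times M$. A poset has *order dimension* at most two if it is the intersection of two linear orders. For $T\subseteq\mathcal P$ put
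$$\gamma(T)=\Big\{r\in\mathcal P\ \Big|\ \bigcap T\subseteq r\subseteq\bigcup T\Big\}.$$
Here $\bigcap\emptyset=M\times M$ and $\bigcup\emptyset=\emptyset$, so $\gamma(\emptyset)=\emptyset$. The set $T$ is *ufg* if

- (C1) $T\subsetneq\gamma(T)$, and
- (C2) $\gamma(T)$ is not a union of sets $\gamma(A)$ with $A\subsetneq T$.

The family of ufg sets is denoted by $\mathscr S$. For a probability measure $\nu$ on $\mathcal P$, the ufg depth of $r$ is proportional to the sum of $\prod_{p\in S}\nu(\{p\})$ over all $S\in\mathscr S$ with $r\in\gamma(S)$.

We call $r$ a *witness* for $T$ if $r\in\gamma(T)$ and $r\notin\gamma(T\setminus\{p\})$ for all $p\in T$. As observed by Blocher et al. (2023b, Lemma 1), who speak of ufg elements,
$$T\in\mathscr S\iff \#T\ge2\text{ and }T\text{ has a witness}.\tag{1}$$
Indeed, $\gamma$ is isotone, so (C2) says that a witness exists. If $\#T\ge2$, a witness cannot belong to $T$, which gives (C1). Sets with at most one element violate (C1).

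The largest size of a ufg set is $m(m-1)/2$, see Blocher et al. (2023b, Theorem 5 and the subsequent remark). By connectedness, every size from $2$ up to this value occurs. We call $(k,m)$ *admissible* if $3\le k\le m(m-1)/2$, and we write
$$\lambda=\lambda(k,m)=\log\min\{k,\ m^2/k\}.$$
For admissible $(k,m)$ we have $\lambda>1$.

## 4. Chains of Union-Free Generic Sets

We count both the ufg subsets of a ufg set and those among them that lie on a chain.

**Definition 1.** Let $S\in\mathscr S$ have size $k$. A *ufg chain* of $S$ is a sequence
$$S=S_k\supset S_{k-1}\supset\dots\supset S_2$$
with $S_j\in\mathscr S$ and $\#S_j=j$. Let $c(S)$ be the number of sets that occur in at least one ufg chain of $S$. Let $u(S)$ be the number of all ufg subsets of $S$. For admissible $(k,m)$, let $c(k,m)$ and $u(k,m)$ be their minima over all ufg sets of size $k$ on $m$ items.

Clearly $c(S)\le u(S)\le 2^k-k-1$. The connectedness theorem is equivalent to the assertion that $c(S)>0$ for every $S\in\mathscr S$.

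A member of a set can be indispensable for two reasons. They correspond to the distinguishing edges and non-edges of Blocher et al. (2023b).

**Definition 2.** Let $r\in\gamma(T)$ and $p\in T$.

1. A pair $e\in r$ *holds* $p$ in $(T,r)$ if $p$ is the only member of $T$ that contains $e$.
2. The member $p$ is *anchored* in $(T,r)$ if there is a pair $f\notin r$ such that $p$ is the only member of $T$ that does not contain $f$.

A pair holds at most one member. If $T=\{p\}$, then $r=p$, and $p$ is anchored because $p\ne M\times M$.

**Definition 3.** A *state* is a pair $(T,r)$ in which $r$ is a witness for $T$. A *step* leads from a state $(T,r)$ to a state $(T',r')$ with $r'\subseteq r$, $T'\subseteq T$ and $\#(T\setminus T')\le1$.

## 5. Properties of $\mathscr S$

We first construct steps, then count the sets they reach, and finally show that the count is sharp.

### 5.1. Reducing a UFG Set

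The first lemma collects the basic properties of Definition 2.

**Lemma 1.**

1. Let $r\in\gamma(T)$ and $p\in T$. Then $r\notin\gamma(T\setminus\{p\})$ if and only if $p$ is held by some pair or is anchored.
2. Let $(T,r)$ and $(T',r')$ be states with $T'\subseteq T$ and $r'\subseteq r$. If $e$ holds $p$ in $(T,r)$ and $e\in r'$, then $p\in T'$ and $e$ holds $p$ in $(T',r')$. If $p$ is anchored in $(T,r)$, then $p\in T'$ and $p$ is anchored in $(T',r')$.
3. Every set of at least two anchored members of a state is ufg.

*Proof.* For Part 1, recall that $\bigcap T\subseteq r\subseteq\bigcup T$. Thus $r\not\subseteq\bigcup(T\setminus\{p\})$ exactly when $p$ is held, and $\bigcap(T\setminus\{p\})\not\subseteq r$ exactly when $p$ is anchored.

For Part 2, the pair $e\in r'$ lies in some member of $T'$, and this member can only be $p$. Likewise, if $f$ anchors $p$, then $f\notin r'$. So some member of $T'$ does not contain $f$, and this member can only be $p$.

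For Part 3, let $A$ be such a set. Then $\bigcap A\in\gamma(A)$, and each member of $A$ is anchored in $(A,\bigcap A)$ by the same pair as before. Now use Part 1 and (1). ∎

**Example 1.** On $M=\{1,2,3,4\}$, consider the six posets whose only off-diagonal pair is $(i,j)$, where $i<j$. They form a ufg set, with the natural linear order as witness. Now keep only the posets for $(1,2)$, $(2,3)$ and $(3,4)$. None of them can be anchored, so a witness would contain all three pairs. It would then contain $(1,3)$, which is not in their union. Hence this subset is not ufg.

For the rest of Sections 5.1 and 5.2, fix $S\in\mathscr S$ of size $k$ and a witness $q$ for $S$. Label the items $1,\dots,m$ along a linear extension of $q$. All states $(T,r)$ considered below satisfy $r\subseteq q$.

**Definition 4.** The numbers $1,\dots,m-1$ are called *gaps*, where gap $x$ lies between the items $x$ and $x+1$. A pair $(y,z)\in q$ *spans* the gaps $y,\dots,z-1$. It *meets* a set $X$ of gaps $j$ times if it spans exactly $j$ elements of $X$, and it *meets* $X$ if $j\ge1$. A state $(T,r)$ is *$X$-reduced* if every pair in $r\setminus\bigcap T$ meets $X$.

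Our first operation makes a state $X$-reduced. We call it *trimming*.

**Lemma 2.** Let $(T,r)$ be a state and $X$ a set of gaps. A finite sequence of steps leads from $(T,r)$ to an $X$-reduced state without removing from $r$ any pair that meets $X$.

*Proof.* Suppose the state is not $X$-reduced. Among the pairs in $r\setminus\bigcap T$ that do not meet $X$, choose $e=(y,z)$ with $z-y$ minimal. Since $\bigcap T$ is reflexive, $y<z$.

Suppose that $(y,w),(w,z)\in r$ for some $y<w<z$. Neither pair meets $X$, so both lie in $\bigcap T$ by minimality. Then $e\in\bigcap T$, a contradiction. Thus $r'=r\setminus\{e\}$ is a poset, and $r'\in\gamma(T)$.

Since $e$ holds at most one member, all members of $T$ except possibly one are still held or anchored in $(T,r')$. If there is no exception, $(T,r')$ is a state. If $p$ is the exception, Lemma 1 gives $r'\in\gamma(T\setminus\{p\})$. The other members remain held or anchored when $p$ is omitted, so $(T\setminus\{p\},r')$ is a state.

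In both cases we have made a step that removes only $e$ from $r$. Repeating this proves the claim. ∎

The case $X=\emptyset$ recovers the known connectedness theorem. We include the short proof because we need its first assertion as well.

**Corollary 3.** In an $\emptyset$-reduced state, every member is anchored. Moreover, every ufg set has a ufg chain (Blocher et al., 2023b).

*Proof.* In an $\emptyset$-reduced state $(T,r)$ we have $r=\bigcap T$. If $\#T\ge2$, no pair of $r$ holds a member, so all members are anchored. The case $\#T=1$ was noted after Definition 2.

Now trim $(S,q)$ with $X=\emptyset$. By (1), all sets of size at least two along the way are ufg. If the final set has more than two members, Lemma 1, Part 3 lets us continue down to a pair. ∎

Trimming does not let us choose which member disappears. The second operation does.

**Definition 5.** A member $p$ of an $X$-reduced state is *$X$-free* if it is not anchored and no pair that holds $p$ meets $X$ more than once.

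**Lemma 4.** Let $p$ be an $X$-free member of an $X$-reduced state $(T,r)$.

1. Some pair holds $p$ and meets $X$ exactly once.
2. Put $T'=T\setminus\{p\}$ and $r'=r\cap\bigcup T'$. Then $(T',r')$ is an $X$-reduced state, and $r\setminus r'$ consists of the pairs that hold $p$.

*Proof.* Since $p$ is not anchored, $\#T\ge2$ and some pair holds $p$. This pair is not in $\bigcap T$, so it meets $X$. This proves Part 1.

The description of $r\setminus r'$ follows from $r\subseteq\bigcup T$. The relation $r'$ is reflexive and antisymmetric. For transitivity, let $(y,w),(w,z)\in r'$. Then $(y,z)\in r$, and there are two cases.

*Case 1: One of the two pairs lies in $\bigcap T$.* The other lies in some member of $T'$. This member contains both pairs and hence $(y,z)$. So $(y,z)\in r'$.

*Case 2: Neither pair lies in $\bigcap T$.* Then both meet $X$. They span disjoint sets of gaps, so $(y,z)$ meets $X$ at least twice. Hence it does not hold $p$, and again $(y,z)\in r'$.

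Thus $r'$ is a poset. Since $p$ is not anchored, $\bigcap T'\subseteq r$. Together with $\bigcap T'\subseteq\bigcup T'$, this gives $r'\in\gamma(T')$. Each member of $T'$ is still held or anchored by the same pair as before, so $(T',r')$ is a state. It is $X$-reduced because $r'\setminus\bigcap T'\subseteq r\setminus\bigcap T$. ∎

We call the step in Part 2 *deleting* $p$.

### 5.2. The Lower Bound

Every free member offers a choice between deleting it and keeping it. The following standard estimate turns such choices into a count of outcomes.

**Lemma 5.** Consider a finite rooted tree in which every inner node has two children, and whose leaves carry at most $N$ different labels. Suppose that some inner nodes are marked, and that no label occurs below both children of a marked node. Walk from the root to a leaf by fair coin tosses. Then the expected number of marked nodes on the walk is at most $\log N$.

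*Proof.* For a node $v$, let $N_v$ be the number of labels below $v$. Let $E_v$ be the expected number of marked nodes on a walk starting at $v$. We show $N_v\ge2^{E_v}$ by induction from the leaves, where $N_v=1$ and $E_v=0$.

Let $v$ have children $a$ and $b$. If $v$ is not marked, then $N_v\ge\sqrt{N_aN_b}$ and $E_v=(E_a+E_b)/2$. If $v$ is marked, then $N_v=N_a+N_b\ge2\sqrt{N_aN_b}$ and $E_v=1+(E_a+E_b)/2$. ∎

The next lemma is the core of the argument. We repeatedly halve a set of gaps, so that every relevant member eventually becomes free or anchored. The decision on a free member then remains visible for two rounds on average, which is the source of the base $4$.

**Lemma 6.** Let $X$ be a nonempty set of gaps. Let $k_X$ be the number of members of $S$ that, in $(S,q)$, are anchored or are held by a pair meeting $X$. Then
$$\log\big(c(S)+k+1\big)\ \ge\ \frac{2k_X}{\lceil\log\#X\rceil+4}.$$

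*Proof.* Let $\mathscr R$ consist of the sets on ufg chains of $S$ and the subsets of $S$ of size at most one. Put $N=\#\mathscr R=c(S)+k+1$. If steps lead from $(S,q)$ to $(T,r)$, then $T\in\mathscr R$. Indeed, for $\#T\ge2$, the sets passed so far, followed by a ufg chain of $T$, form a ufg chain of $S$.

Put $L=\lceil\log\#X\rceil$. We define random sets $X=X_0\supseteq X_1\supseteq\dots\supseteq X_L$. To obtain $X_{d+1}$, list $X_d$ in increasing order and toss a fair coin to retain either the entries in odd positions or those in even positions. These sets have three properties.

- (H1) For $d<L$, a pair that meets $X_d$ at least twice meets $X_{d+1}$, since it spans two consecutive entries of $X_d$.
- (H2) Given $X_0,\dots,X_d$, each $x\in X_d$ lies in $X_j$ with probability $2^{d-j}$, for $d\le j\le L$.
- (H3) We have $\#X_d\le2^{L-d}$. In particular, $\#X_L\le1$.

Start from $(S,q)$, with all members untested. For $d=0,\dots,L$, perform the following *round* $d$.

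1. Trim the current state to an $X_d$-reduced state, using Lemma 2.
2. As long as the current state has an untested $X_d$-free member $p$, *test* it as follows. Choose a pair that holds $p$ and meets $X_d$ exactly once. Record the gap of $X_d$ that this pair spans. Then toss a new fair coin, and either delete $p$ by Lemma 4 or leave the state unchanged.

By Lemma 4, the state stays $X_d$-reduced during the tests. Each member is tested at most once in the whole process. All coins are independent, and all other choices are made according to fixed orderings of $S$ and $M\times M$. After round $L$, we trim with the empty set of gaps and reach a state $(T^*,r^*)$.

*Claim 1: The total number $\tau$ of tests is always at least $k_X-\log N$.*

Let $p$ be counted by $k_X$, and suppose that $p$ is never tested and $p\notin T^*$. By Lemma 1, Part 2, it is never anchored. We show by induction that, at the start of round $d$, it is held by a pair meeting $X_d$. This is true for $d=0$.

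If it is true for $d$, this pair survives the trimming in round $d$ and all deletions of other members. So $p$ is present at the end of the round. As it is untested, it is then not $X_d$-free. Hence it is held by a pair that meets $X_d$ at least twice. For $d<L$, (H1) completes the induction step. For $d=L$, we obtain a contradiction to (H3).

It follows that $\tau\ge k_X-\#T^*$. By Corollary 3 and Lemma 1, Part 3, all subsets of $T^*$ of size at least two are ufg. Since $T^*\in\mathscr R$, all subsets of $T^*$ therefore lie in $\mathscr R$. Thus $\#T^*\le\log N$, which proves Claim 1.

For $0\le j\le L$, let $V_j$ be the number of tests in rounds $0,\dots,j$ whose recorded gap lies in $X_j$.

*Claim 2: We have $\mathbb E V_j\le\log N$.*

Condition on $X_0,\dots,X_L$. The test coins of rounds $0,\dots,j$ then generate a finite binary tree. Label each leaf by the set $T\in\mathscr R$ present at the end of round $j$. Mark the tests whose recorded gap lies in $X_j$.

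Consider a marked test of $p$ in round $d\le j$, with chosen pair $e$. If $p$ is deleted, it is absent from every resulting label. Suppose that $p$ is kept. The pair $e$ meets each of $X_d,\dots,X_j$, so no trimming up to the end of round $j$ removes it. Deleting another member removes only pairs that hold that member, and $p$ is not tested again. By Lemma 1, Part 2, the pair $e$ keeps holding $p$. Hence $p$ belongs to every resulting label.

The labels below the two children of a marked node are therefore disjoint. Lemma 5 proves Claim 2.

Finally, let $\tau_d$ be the number of tests in round $d$. The process up to the end of round $d$ is independent of the later halving coins. Thus (H2) gives
$$\mathbb E V_j=\sum_{d=0}^{j}2^{d-j}\,\mathbb E\tau_d .$$
For every $d\le L$ we have $\sum_{j=d}^{L}2^{d-j}+2^{d-L}=2$. The two claims now yield
$$2(k_X-\log N)\ \le\ 2\,\mathbb E\tau\ =\ \sum_{j=0}^{L}\mathbb E V_j+\mathbb E V_L\ \le\ (L+2)\log N .$$
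Rearranging proves the lemma. ∎

It remains to choose $X$. When $k$ is large compared with $m$, few members can be held by short pairs, so a coarse set of gaps is enough.

**Lemma 7.** Let $k\ge3$ and $\mu=\log(m^2/k)$.

1. There is a nonempty set $X$ of gaps with $\#X\le k$ and $k_X=k$.
2. There is a nonempty set $X$ of gaps with $\#X\le\mu2^\mu$ and $k_X\ge\big(1-\frac1{2\mu}\big)k$.

*Proof.* Every member that is not anchored in $(S,q)$ is held by a pair. This pair is off-diagonal, since $k\ge2$. For Part 1, choose one gap spanned by such a pair for each of these members. If all members are anchored, choose any one gap.

For Part 2, note that $\mu>1$ and put $t=\lceil k/(m\mu)\rceil$. Then $1\le t\le m-1$. Let $X$ consist of the multiples of $t$ in $\{1,\dots,m-1\}$. We have $1\le\#X\le m/t\le\mu2^\mu$.

These gaps divide $M$ into blocks of at most $t$ items. So at most $m(t-1)/2\le k/(2\mu)$ off-diagonal pairs of $q$ fail to meet $X$. Each member not counted by $k_X$ is held by one of these pairs, and each pair holds at most one member. ∎

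We can now state the quantitative connectedness theorem.

**Theorem 8.** Let $S$ be a ufg set of size $k\ge3$ on $m$ items, and let $\lambda=\log\min\{k,m^2/k\}$. Then
$$c(S)\ \ge\ \tfrac13\cdot4^{\,k/(\lceil\log k\rceil+4)}\qquad\text{and}\qquad c(S)\ \ge\ \tfrac13\cdot4^{\,k/(\lambda+\log\lambda+11)} .$$

*Proof.* By Corollary 3, $c(S)\ge k-1$. Since $k\ge3$, we get $c(S)+k+1\le3c(S)$. Lemma 6 and Lemma 7, Part 1 give the first bound.

If $\lambda=\log k$, the first bound implies the second. Otherwise $\lambda=\log(m^2/k)$, and Lemma 6 with Lemma 7, Part 2 gives
$$\log\big(3c(S)\big)\ \ge\ \frac{2k\big(1-\frac1{2\lambda}\big)}{\lambda+\log\lambda+5}\ \ge\ \frac{2k}{\lambda+\log\lambda+11}.$$
The last inequality is equivalent to $\log\lambda\le11(\lambda-1)$, which holds for $\lambda\ge1$. ∎

### 5.3. Sharpness of the Bound

We now construct ufg sets with few ufg subsets. Most members correspond to intervals. If a witness uses two disjoint intervals, transitivity forces it to use the smallest interval containing both. This leaves little freedom once the shortest interval at each endpoint is known.

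**Lemma 9.** Let $D\ge2$, $L\ge3$ and $n\ge D2^L$ be integers. On $2n$ items there is a ufg set $S$ of posets of order dimension at most two such that
$$\#S\ge nD(L-2)\qquad\text{and}\qquad u(S)\le2^{2nD+n}(DL+1)^{4n}.$$

*Proof.* *Part 1: The construction.* Put
$$\Lambda=\{d\,2^s\mid d,s\in\mathbb Z,\ D\le d<2D,\ 0\le s<L\}.$$
This set has $DL$ elements, all between $2$ and $n$. A range $[x,2x)$ contains at most $D$ of them, namely at most one for each $d$.

For $1\le i\le j\le n$, call $j-i+1$ the *length* of $(i,j)$. Let $G$ be the set of those $(i,j)$ whose length lies in $\Lambda$. Then
$$\#G=\sum_{\ell\in\Lambda}(n-\ell+1)\ \ge\ nDL-2D^22^L\ \ge\ nD(L-2).$$

The items are $a_1,b_1,\dots,a_n,b_n$. Let $q$ be the linear order
$$a_1<b_1<a_2<b_2<\dots<a_n<b_n .$$
Let $I$ consist of the diagonal and all pairs $(b_h,a_l)$ with $h<l$.

For $1\le i\le n$ and nonempty $J\subseteq\{i,\dots,n\}$, form a second linear order. From bottom to top, it lists the $b_h$ with $h\notin J$, then $a_i$, then the $b_j$ with $j\in J$, and finally the $a_l$ with $l\ne i$. Within each group, the indices decrease. Its intersection with $q$ is the poset
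$$p(i,J)=I\cup\{(a_i,b_j)\mid j\in J\}\cup\{(a_i,a_l)\mid l>i\}\cup\{(b_h,b_j)\mid h<j,\ h\notin J,\ j\in J\}.\tag{2}$$

Let $S$ consist of the posets
$$p_{ij}=p(i,\{j\})\quad\text{for }(i,j)\in G,\qquad g_i=p(i,J_i)\quad\text{for }1\le i\le n,$$
where $J_i=\{j\mid i\le j\le n,\ (i,j)\notin G\}$. Note that $i\in J_i$, since $1\notin\Lambda$.

By (2), each pair $(a_i,b_j)$ with $i\le j$ lies in exactly one of these posets, and each of the posets contains such a pair. In particular, they are distinct. Moreover, $(a_i,a_l)\in g_i$ for $i<l$, and $(b_h,b_j)\in g_j$ for $h<j$. Hence $\bigcup S=q$, and every member is held in $(S,q)$. Thus $S$ is ufg and $\#S=\#G+n$.

*Part 2: Counting the ufg subsets.* Let $T\subseteq S$ be ufg, and fix a witness $r$ for $T$. Then $I\subseteq\bigcap T\subseteq r$. Define
$$E=\{(i,j)\in G\mid p_{ij}\in T\},\qquad F=\{(i,j)\in G\mid(a_i,b_j)\in r\}.$$
Since $r\subseteq\bigcup T$, we have $F\subseteq E$. The set $T$ is determined by $T\cap\{g_1,\dots,g_n\}$, by $E\setminus F$ and by $F$. There are at most $2^n$ possibilities for the first of these.

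*Claim 1: There are at most $(DL+1)^{2n}$ possibilities for $E\setminus F$.*

Let $(i,j)\in E\setminus F$. Suppose that $E$ contains both some $(i,j')$ with $j'\ne j$ and some $(i',j)$ with $i'\ne i$. By (2),
$$p_{ij}\setminus\{(a_i,b_j)\}\subseteq p_{ij'}\cup p_{i'j}\qquad\text{and}\qquad p_{ij'}\cap p_{i'j}=I\subseteq p_{ij}.$$
Since $(a_i,b_j)\notin r$, the first relation shows that $p_{ij}$ is not held in $(T,r)$. The second shows that it is not anchored. This contradicts Lemma 1.

So $E\setminus F$ is the union of a set with at most one element per first coordinate and a set with at most one element per second coordinate. Each value of a coordinate occurs in at most $DL$ elements of $G$. Claim 1 follows.

*Claim 2: There are at most $(DL+1)^{2n}\,2^{2nD}$ possibilities for $F$.*

Let $\alpha_i$ be the smallest length of an element of $F$ with first coordinate $i$. Let $\beta_j$ be the smallest length of an element of $F$ with second coordinate $j$. We use the value $\infty$ if there is no such element. There are at most $(DL+1)^{2n}$ possibilities for these numbers, and we fix them.

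Let $(i,j)\in G$ have length $\ell$, and put $x=\max\{\alpha_i,\beta_j\}$. If $\ell<x$, then $(i,j)\notin F$. If $\ell\ge2x$, then
$$j':=i+\alpha_i-1\ <\ j-\beta_j+1=:i'.$$
In this case $r$ contains $(a_i,b_{j'})$ and $(a_{i'},b_j)$, as well as $(b_{j'},a_{i'})\in I$. By transitivity, $(i,j)\in F$.

Membership in $F$ is therefore undecided only if $\ell\in[\alpha_i,2\alpha_i)$ or $\ell\in[\beta_j,2\beta_j)$. The first condition holds for at most $D$ elements of $G$ for each $i$, and the second for at most $D$ elements for each $j$. So at most $2nD$ memberships are undecided. This proves Claim 2.

Multiplying the three bounds proves the lemma. ∎

A suitable choice of the parameters matches Theorem 8 for every size and every number of items, provided that $\lambda$ is large.

**Theorem 10.** There are absolute constants $C$ and $\lambda_0$ with the following property. For all admissible $(k,m)$ with $\lambda\ge\lambda_0$, there is a ufg set $S$ of size $k$ on $m$ items such that
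$$\log u(S)\ \le\ \frac{2k}{\lambda}\Big(1+C\,\frac{\log\lambda}{\lambda}\Big).$$
All members of $S$ have order dimension at most two.

*Proof.* Put $h=2^\lambda$, so that $h\le k$ and $kh\le m^2$. Choose
$$n=\Big\lfloor\frac{\sqrt{kh}}{\lambda^2}\Big\rfloor,\qquad L=\lfloor\lambda-4\log\lambda\rfloor,\qquad D=\Big\lceil\frac{k}{n(L-2)}\Big\rceil .$$
We have $\sqrt{kh}\ge2^\lambda$. So for large $\lambda_0$ we get $L\ge10$, $n\ge\sqrt{kh}/(2\lambda^2)$ and $2n\le m$. Further,
$$\frac{k}{n(L-2)}\ \ge\ \lambda\sqrt{k/h}\ \ge\ \lambda ,$$
and therefore
$$\lambda\le D\le\Big(1+\frac1\lambda\Big)\frac{k}{n(L-2)}.\tag{3}$$
It follows that
$$\frac Dn\ \le\ \frac{2k}{n^2(L-2)}\ \le\ \frac{8\lambda^4}{h(L-2)}\ \le\ \frac{\lambda^4}{h}\ \le\ 2^{-L}.$$

Hence Lemma 9 applies and gives a ufg set with at least $nD(L-2)\ge k$ members. By Corollary 3, it has a ufg subset $S$ of size exactly $k$. Using $L\le\lambda\le D$ and (3), we obtain
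$$\log u(S)\ \le\ 2nD\Big(1+\frac{1+4\log(D^2+1)}{2D}\Big)\ \le\ \frac{2k}{L-2}\Big(1+O\Big(\frac{\log\lambda}{\lambda}\Big)\Big).$$
Since $L-2=\lambda-O(\log\lambda)$, this is the required bound.

Finally, add $m-2n$ items that are incomparable to all other items in every member of $S$. They are then incomparable to all other items in every poset of $\gamma(S)$, so the ufg subsets do not change. The order dimension remains at most two: put the new items at the bottom of the first linear order and, in reverse order, at the top of the second. ∎

Together, the two theorems determine both minima of Definition 1.

**Corollary 11.** Uniformly over admissible $(k,m)$, as $\lambda\to\infty$, both $\log c(k,m)$ and $\log u(k,m)$ are
$$\Big(2+O\Big(\frac{\log\lambda}{\lambda}\Big)\Big)\frac{k}{\lambda}.$$
For all admissible $(k,m)$, both are $\Theta(k/\lambda)$, with absolute constants.

*Proof.* We have $c(k,m)\le u(k,m)$. The first assertion follows from Theorems 8 and 10. The additive term $\log3$ is absorbed in the error because $k\ge2^\lambda$.

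For the second assertion, $c(S)\ge2$ implies $3c(S)\le c(S)^3$. Also, $\lambda+\log\lambda+11\le13\lambda$. So Theorem 8 gives $\log c(S)\ge2k/(39\lambda)$. The upper bound follows from Theorem 10 if $\lambda\ge\lambda_0$, and from $u(S)\le2^k$ otherwise. ∎

**Remark 1.** For $m\ge k$ we have $\lambda=\log k$. Hence the base $4$ in the first bound of Theorem 8 cannot be increased. Corollary 11 also shows that, as $k\to\infty$, a number of ufg subsets exponential in $k$ is guaranteed exactly when $k$ is of order $m^2$.

## 6. Consequences for Implementation and Classifier Comparison

Let $\mathscr S_{obs}$ be the family of ufg sets contained in a sample. If one of them has size $k\ge3$, Theorem 8 gives
$$\#\mathscr S_{obs}\ \ge\ \tfrac13\cdot4^{\,k/(\lceil\log k\rceil+4)} .$$
This bounds from below the running time of every method that lists $\mathscr S_{obs}$. It makes no claim about methods that evaluate the depth without such a list.

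Conversely, take the set $S$ of Theorem 10 as the sample. A search based on connectedness tests all pairs and then all one-element extensions of the ufg sets it has found. It examines at most
$$\binom k2+k\,u(S)\ \le\ 4^{(1+o(1))k/\lambda}$$
candidates as $\lambda\to\infty$.

In classifier comparison, each data set yields the dominance order defined by the performance measures. A poset of order dimension at most two is the dominance order of two measures without ties. So two measures suffice to produce the samples of Theorem 10.

One measure without ties does not suffice. Let $S$ be a ufg set of $k$ linear orders with witness $q$, and suppose that $(y,z)$ holds $p$. Then $p$ is the only member that does not contain $(z,y)$, and $(z,y)\notin q$ by antisymmetry. Thus every member is anchored, and Lemma 1 gives $c(S)=u(S)=2^k-k-1$.

## 7. Conclusion

The connectedness theorem provides one chain below every ufg set. We have shown that these chains always pass through at least $4^{(1-o(1))k/\lambda}$ subsets, and that some ufg sets have no more ufg subsets than this, up to the $o(1)$ in the exponent. Three questions remain open.

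**Second-Order Terms:** For $m\ge k$, the ratio $2k/\log u(k,m)$ lies between $\log k-O(\log\log k)$ and $\log k+O(1)$. We do not know whether a term of order $\log\log k$ is really present.

**Subsets of a Given Size:** Theorem 8 counts all sizes together. Sharp bounds for each size would be useful for versions of the depth that weight ufg sets by their cardinality.

**Other Closure Operators:** Lemma 4 uses that the composition of two pairs spans the gaps of both. It would be interesting to know which other closure operators in the framework of Blocher and Schollmeyer (2024) admit a similar bound.
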